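# Deterministic Oracle Complexity of Box Constrained Variational Inequalities with Small Handicap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of the D-gap function for box constrained variational inequalities rests on P-type assumptions on the mapping $F$. We ask how many evaluations of $F$ a deterministic algorithm needs to reduce this function to $\varepsilon^2$ when the box is $[-1,1]^n$ and $F$ is a 1-Lipschitz $P_*(\tau)$-function. The handicap $\tau=0$ corresponds to monotone mappings. Fix an integer $r\ge1$ and $\vartheta\in(0,1)$. For small $\tau>0$, $\tau^{2r-\vartheta}\le\varepsilon\le\tau^{2r-2+\vartheta}$ and $2r-1\le n\le\tau^{-c}$, we show that the answer is $\Theta((n\log(1/\varepsilon))^r)$, where $c>0$ and the implied constants depend only on $r$ and $\vartheta$. The lower bound holds for smooth uniform P-functions, even if all derivatives are available. For every fixed $\tau\in(0,1/2]$, exponentially many evaluations in $n$ are needed at an accuracy with $\log(1/\varepsilon)=O(n^3)$. On the positive side, a derivative-free method needs a number of evaluations polynomial in $n/\varepsilon$ for every fixed $\tau$.

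**Key words:** Variational inequality problem, D-gap function, $P_*(\tau)$-function, uniform P-function, oracle complexity

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and let $S=\prod_{i=1}^n[l_i,u_i]$ be a box. The problem VI$(S,F)$ asks for a point $x^*\in S$ with
$$F(x^*)^T(x-x^*)\ge0\quad\text{for all }x\in S.$$
Its *D-gap function* [18, 20] is the difference $g_{\alpha\beta}=f_\alpha-f_\beta$, $0<\alpha<\beta$, of two regularized gap functions [6],
$$f_\alpha(x):=\max_{y\in S}\Big\{F(x)^T(x-y)-\frac\alpha2\|x-y\|^2\Big\}.$$
It is nonnegative on $\mathbb R^n$ and vanishes exactly at the solutions. Kanzow and Fukushima [12] showed that monotonicity is not needed for $g_{\alpha\beta}$ to be a good merit function over a box. If $F$ is a continuously differentiable, Lipschitz continuous uniform P-function, then all stationary points are solutions, the level sets are bounded, and $\sqrt{g_{\alpha\beta}}$ is a global error bound. These results leave open how much work it takes to make $g_{\alpha\beta}$ small, and whether the passage from monotone mappings to P-functions has a price.

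The usual measure of this passage is the *handicap*. For $x,x'\in\mathbb R^n$ put $\pi_i:=(x_i-x_i')(F_i(x)-F_i(x'))$. Then $F$ is a *$P_*(\tau)$-function* [14, 21] if
$$(1+4\tau)\sum_{\pi_i>0}\pi_i+\sum_{\pi_i<0}\pi_i\ge0\quad\text{for all }x,x'. \tag{1.1}$$
The case $\tau=0$ is monotonicity, and every Lipschitz continuous uniform P-function satisfies (1.1) for some $\tau$.

Two parts of this class are well understood. Monotone problems are solved by cutting plane methods with work polynomial in $n$ and $\log(1/\varepsilon)$ [15, 17]. Linear complementarity problems with $P_*(\tau)$-matrices are solved by interior point methods in time polynomial in $\tau$ and the input length [14]. Recently Ma, Végh and Vladu [16] reduced the dependence on the handicap to $\sqrt{1+\tau}$. For nonlinear problems, polynomial interior point bounds need an additional scaled or relative Lipschitz condition, see, e.g., [11]. Exponential query lower bounds are known for Brouwer fixed points [10] and min-max problems [2], and a superpolynomial one for unique sink orientations [22], a combinatorial abstraction of P-matrix problems. We know of no superpolynomial lower bound for mappings of bounded handicap.

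We use the following model. Let $S=[-1,1]^n$ and $g:=g_{1,2}$, and call $x$ an *$\varepsilon$-solution* if $g(x)\le\varepsilon^2$. A *query* at a point of $\mathbb R^n$ returns the germ of $F$ there, and hence every derivative that exists. Let $Q(n,\tau,\varepsilon)$ be the least number of queries with which a deterministic algorithm finds an $\varepsilon$-solution for every 1-Lipschitz $P_*(\tau)$-function. Other computations are not counted.

Our main result, Theorem 6.2, states that for fixed $r\ge 1$ and $\vartheta\in(0,1)$,
$$Q(n,\tau,\varepsilon)=\Theta\big((n\log(1/\varepsilon))^r\big)\qquad\text{if }\ \tau^{2r-\vartheta}\le\varepsilon\le\tau^{2r-2+\vartheta},$$
provided that $\tau$ is small and $2r-1\le n\le\tau^{-c}$ with $c=c(r,\vartheta)>0$. In this range the problem is as easy as a monotone one down to an accuracy of about $\tau^2$. Each further factor $\tau^2$ multiplies the cost by that of a whole monotone problem.

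In particular, for no $\tau>0$ is there a deterministic method with a query bound polynomial in $n$ and $\log(1/\varepsilon)$ (Corollary 6.1). The hard instances are smooth uniform P-functions, so they have all the properties established in [12]. In contrast, a number of evaluations polynomial in $n/\varepsilon$ suffices for each fixed $\tau$ (Theorem 3.2).

Several tools are borrowed. Our algorithms apply the separation step of Solodov and Svaiter [19] to cohypomonotone operators [3], and they nest regularizations in the spirit of [1]. One level of the lower bound is a resisting oracle in the style of [17], smoothed locally as in [8]. Hierarchies of nested subproblems occur in [4]. Geometric scaling of such hierarchies goes back to Fisher and Fuller [5], and our use of random subspaces to Kashin [13].

Section 2 collects preliminary results, and Section 3 presents the algorithms. Section 4 shows that a hierarchy of monotone problems becomes a $P_*(\tau)$-function after a linear change of variables. Section 5 constructs hard hierarchies, Section 6 derives the complexity bounds, and Section 7 lists what remains open.

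Norms are Euclidean, $\langle x,y\rangle=x^Ty$, and $N_S$ is the normal cone mapping of $S$. When two points are compared, $\Delta$ denotes the difference of the corresponding quantities.

## 2. Mathematical Background

In this section and the next, $F$ is a 1-Lipschitz $P_*(\tau)$-function and $S$ is any box unless stated otherwise. We call $(p,u)$ a *pair* if $p\in S$ and $u\in F(p)+N_S(p)$.

The maximum defining $f_\alpha(x)$ is attained at $y_\alpha(x)=\mathrm{Proj}_S(x-F(x)/\alpha)$. Inserting each maximizer into the other problem gives the estimates of [20],
$$\tfrac12\|x-y_2(x)\|^2\le g(x)\le\tfrac12\|x-y_1(x)\|^2. \tag{2.1}$$

**Lemma 2.1** *(a) If $(p,u)$ is a pair, then $g(p)\le\|u\|^2/2$.*

*(b) If $x$ is an $\varepsilon$-solution and $p=y_2(x)$, then there is a pair $(p,u)$ with $\|u\|\le5\varepsilon$.*

**Proof.** In (a) we have $p=\mathrm{Proj}_S(p-F(p)+u)$, so that $\|p-y_1(p)\|\le\|u\|$. In (b) take $u=F(p)-F(x)+2(x-p)$. Then $\|u\|\le3\|x-p\|\le3\sqrt2\,\varepsilon$ by (2.1). □

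With $\sigma:=2\tau/(1+2\tau)$, condition (1.1) is equivalent to
$$\sum_i\pi_i\ge-\sigma\sum_i|\pi_i|. \tag{2.2}$$
Since $t+\sigma|t|$ is increasing in $t$, this inequality is preserved when the $\pi_i$ are increased.

Recall that $F$ is a *uniform P-function* with modulus $\mu>0$ if $\max_i\pi_i\ge\mu\|x-x'\|^2$ for all $x,x'$. For a continuous uniform P-function, VI$(S,F)$ has a unique solution [9, Theorem 3.9].

**Lemma 2.2** *For $\lambda>0$, the mapping $F+\lambda I$ is a $P_*(\tau)$-function and a uniform P-function with modulus $\lambda/((1+4\tau)n)$.*

**Proof.** The first claim follows from the remark after (2.2). Let $\pi_i'=\pi_i+\lambda(\Delta x_i)^2$ and let $P'$ be the sum of the positive $\pi_i'$. By (1.1), $\sum_i\pi_i\ge-4\tau P'$. Hence
$$\lambda\|\Delta x\|^2=\sum_i\pi_i'-\sum_i\pi_i\le(1+4\tau)P'\le(1+4\tau)\,n\max_i\pi_i'.\qquad\square$$

The next lemma is the source of the exponent 2 in our results. Put
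$$\nu(\tau):=\frac12\Big(\frac1{\sqrt{1-\sigma^2}}-1\Big)=\frac12\Big(\sqrt{1+\frac{4\tau^2}{1+4\tau}}-1\Big)\le\min\Big\{\tau^2,\frac{\sqrt\tau}2\Big\}.$$
For matrices, the second inequality below corresponds to [16, Theorem 1.1].

**Lemma 2.3** *Let $\nu\ge\nu(\tau)$ and $\lambda>0$. For any two pairs, the vector $v:=\Delta u+\lambda\Delta p$ satisfies*
$$\lambda\langle\Delta p,v\rangle\ge-\nu\|v\|^2,\qquad\lambda\|\Delta p\|\le(1+2\nu)\|v\|.$$

**Proof.** Since $S$ is a box, $\Delta p_i\Delta u_i\ge\Delta p_i\Delta F_i$ for each $i$. Thus (2.2) gives $\langle\Delta p,\Delta u\rangle\ge-\sigma\|\Delta p\|\|\Delta u\|$. Let $a=\lambda\|\Delta p\|$, $b=\|\Delta u\|$ and $c=\sqrt{1-\sigma^2}$. Then
$$\|v\|^2\ge a^2+b^2-2\sigma ab\ge\max\{c^2a^2,\ c(b^2-a^2)\},$$
where we used $(1+c)a^2+(1-c)b^2\ge2\sigma ab$. The first term of the maximum gives the second assertion. The second term gives $2\lambda\langle\Delta p,v\rangle=\|v\|^2+a^2-b^2\ge(1-1/c)\|v\|^2$. □

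## 3. Nested Proximal Methods

Fix $\nu>0$ with $\nu\ge\nu(\tau)$, and for $k\ge0$ define
$$q:=\frac{4\nu}{1+4\nu},\qquad\Lambda_k:=3q^{k-1},\qquad\lambda_k:=4\nu\Lambda_k.$$
Then $\lambda_{k-1}=\lambda_k+\Lambda_k$. The *problem of level $k$ with center $a$* is VI$(S,F+\lambda_k(\cdot-a))$. It has a unique solution $z$ by Lemma 2.2. The *residual* of a pair $(p,u)$ for this problem is $v=u+\lambda_k(p-a)$.

For $k\ge1$ and $x\in S$, consider the problem of level $k-1$ with center
$$b(x):=(\lambda_ka+\Lambda_kx)/\lambda_{k-1}.$$
The residual of $(p,u)$ for that problem is $e=v+\Lambda_k(p-x)$. The following lemma shows that an approximate solution at level $k-1$ separates $x$ from $z$.

**Lemma 3.1** *If $\|e\|\le\|v\|/2$, then $\langle x-z,v\rangle\ge\|v\|^2/(4\Lambda_k)$. The assumption holds whenever $\|e\|\le\Lambda_k\|p-x\|/3$.*

**Proof.** We have $\Lambda_k\langle x-p,v\rangle=\langle v-e,v\rangle\ge\|v\|^2/2$. Lemma 2.3, applied to $(p,u)$ and $(z,\lambda_k(a-z))$, yields $\langle p-z,v\rangle\ge-\|v\|^2/(4\Lambda_k)$. Adding proves the first claim. The second follows from $\|v\|\ge\Lambda_k\|p-x\|-\|e\|$. □

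At level 0 one projection suffices. For a center $b$ and $x\in S$, let $\mathrm{BASE}(b,x)$ be the pair
$$p=\mathrm{Proj}_S(b-F(x)/\lambda_0),\qquad u=F(p)-F(x)+\lambda_0(b-p).$$
It costs two evaluations of $F$. Its residual $F(p)-F(x)$ has norm at most $\|p-x\|=\Lambda_1\|p-x\|/3$.

**Algorithm 3.1** *($\mathrm{CUT}(k,a,\delta)$, for $k\ge1$ and $S=[-1,1]^n$)*

(S.0) Set $C:=S$.

(S.1) Let $x$ be the centroid of $C$. Compute $(p,u):=\mathrm{BASE}(b(x),x)$ if $k=1$, and $(p,u):=\mathrm{CUT}(k-1,b(x),\delta/2)$ otherwise.

(S.2) Let $v:=u+\lambda_k(p-a)$. If $\|v\|\le\delta$, return $(p,u)$.

(S.3) Set $C:=\{w\in C\mid\langle x-w,v\rangle\ge0\}$ and go to (S.1).

**Theorem 3.1** *Let $\tau>0$, let $r\ge1$ be an integer, and let $6\sqrt n\,(2\tau)^{2r}\le\varepsilon\le1$. Then*
$$Q(n,\tau,\varepsilon)\le2\Big(3n\ln\frac{24\cdot2^r\sqrt n}{\varepsilon}\Big)^r.$$

**Proof.** Take $\nu=\tau^2$ and consider one call of CUT with $\delta\le1$. Whenever (S.3) is reached, we have $\|v\|>\delta$, and Lemma 3.1 applies. Since $\Lambda_k\le3$, no point within distance $\delta/12$ of $z$ is cut off. Hence $C$ always contains $z+t(S-z)$, where $t=\delta/(24\sqrt n)$.

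By Grünbaum's theorem [7], a halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-\exp(-1)$ of its volume. So there are at most $2.2\,n\ln(1/t)$ cuts, and (S.1) is executed at most $3n\ln(1/t)$ times.

In the call $\mathrm{CUT}(r,0,\varepsilon/2)$ all tolerances are at least $2^{-r}\varepsilon$, which gives the stated count. Since $\lambda_r\le3(2\tau)^{2r}$, the output satisfies $\|u\|\le\varepsilon/2+\lambda_r\sqrt n\le\varepsilon$. Lemma 2.1(a) completes the proof. □

If the cuts are replaced by projections, the number of steps per level becomes an absolute constant.

**Algorithm 3.2** *($\mathrm{PROJ}(k,a,x^0)$, for $k\ge0$ and $x^0\in S$)*

(S.0) If $k=0$, return $\mathrm{BASE}(a,x^0)$. Otherwise set $x:=x^0$.

(S.1) Compute $(p,u):=\mathrm{PROJ}(k-1,b(x),x)$ and $v:=u+\lambda_k(p-a)$.

(S.2) If $\|v\|\le\Lambda_{k+1}\|p-x^0\|/3$, return $(p,u)$.

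(S.3) Set $x:=\mathrm{Proj}_S(x-v/(4\Lambda_k))$ and go to (S.1).

**Lemma 3.2** *If $\nu\ge1$, then $\mathrm{PROJ}(k,a,x^0)$ uses at most $2\cdot324^k$ evaluations of $F$.*

**Proof.** The pair computed in (S.1) satisfies the last condition of Lemma 3.1. Hence (S.3) decreases $\|x-z\|^2$ by at least $\|v\|^2/(16\Lambda_k^2)$. If $324=18^2$ passes were made without returning, one of them would have
$$18\nu\|v\|\le\lambda_k\|x^0-z\|\le\lambda_k\|x^0-p\|+(1+2\nu)\|v\|,$$
where we used Lemma 2.3. Since $\lambda_k=(1+4\nu)\Lambda_{k+1}$ and $16\nu-1\ge3(1+4\nu)$, this pass satisfies the test in (S.2), a contradiction. □

**Theorem 3.2** *(a) For $\tau\ge0$, $0<\varepsilon\le1$ and $\nu=\max\{1,\sqrt\tau/2\}$,*
$$Q(n,\tau,\varepsilon)\le648\,(30\nu\sqrt n/\varepsilon)^{30\nu}.$$

*(b) Let $S$ be any box, let $F$ be an $L$-Lipschitz uniform P-function with modulus $\mu$, and put $\nu=\max\{1,\sqrt{L/\mu}/4\}$. Then the distance from any $a\in S$ to the solution can be halved with at most $648\,(90\nu L/\mu)^{30\nu}$ evaluations of $F$.*

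**Proof.** Let $0<\lambda\le1$ and $k=\lceil5\nu\ln(15\nu/\lambda)\rceil$. Then $\lambda_k\le\lambda$, because $\lambda_0\le15\nu$ and $q\le\exp(-1/(5\nu))$. By Lemma 3.2, $\mathrm{PROJ}(k,a,a)$ uses at most $648(15\nu/\lambda)^{30\nu}$ evaluations. It returns a pair with $\|u\|\le2\lambda\|p-a\|$.

For (a), take $a=0$ and $\lambda=\varepsilon/(2\sqrt n)$.

For (b), scale $F$ so that $L=1$. The positive $\pi_i$ sum to at least $\mu\|\Delta x\|^2$ and the negative ones to at least $-\|\Delta x\|^2$. So (1.1) holds with $\tau=1/(4\mu)$. Every pair satisfies $\mu\|p-x^*\|^2\le\max_i(p_i-x_i^*)u_i$, and hence $\mu\|p-x^*\|\le\|u\|$. With $\lambda=\mu/6$ we obtain $\|p-x^*\|\le\|p-a\|/3$, which implies $\|p-x^*\|\le\|a-x^*\|/2$. □

## 4. Nested Monotone Mappings

Consider a mapping $y=G(s)$ of $(\mathbb R^m)^r$ into itself, with blocks $s_1,\dots,s_r$ and $y_1,\dots,y_r$. For two arguments put
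$$a_j=\|\Delta s_j\|,\qquad b_j=\|\Delta y_j\|,\qquad e_j=\sum_{i>j}a_i+\sum_{i<j}b_i.$$
For $K\ge2$ we call $G$ *$K$-nested* if, for all arguments and all $j$,
$$\langle\Delta s_j,\Delta y_j\rangle\ge a_j^2/K-Ka_je_j,\qquad b_j\le K(a_j+e_j), \tag{4.1}$$
$$\langle s,G(s)\rangle\ge\|s\|^2/K-K\|s\|. \tag{4.2}$$
Thus block $j$ is strongly monotone when the later variables and the earlier values are held fixed. The mapping $G$ itself may be far from monotone.

We insert a copy of the identity of $\mathbb R^m$ between any two consecutive blocks. This gives a mapping $\hat y=\hat G(\hat s)$ with $d=2r-1$ blocks. It satisfies (4.2). It also satisfies (4.1) with
$$e_j=\sum_{i\ge j+2}a_i+\sum_{i\le j-2}b_i, \tag{4.3}$$
where the indices now refer to the $d$ blocks. In this section $n=dm$.

**Lemma 4.1** *Let $\gamma:=(512\cdot16^dn^8)^{-1}$. There is an orthogonal matrix $U=[U_1\cdots U_d]$ with blocks $U_j\in\mathbb R^{n\times m}$ such that, for $1<k<d$,*
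$$\sum_{i=1}^n|u_iv_i|\ge\gamma\|u\|\|v\|\quad\text{for all }u\in\operatorname{range}[U_{k+1}\cdots U_d],\ v\in\operatorname{range}[U_1\cdots U_{k-1}].$$

**Proof.** Choose $U$ at random from the Haar measure. Each of the at most $2d$ subspaces $E$ in the statement is distributed as the range of a standard Gaussian matrix $\Gamma$ with $\dim E$ columns.

Let $J$ be a set of at least $\dim E+m/2$ rows. The distance of a column of $\Gamma_J$ from the span of the other columns is the norm of a standard Gaussian vector of dimension at least $m/2+1$. It is therefore at most $t:=4^{-d}/(8n^2)$ with probability at most $t^{m/2+1}\le2^{-n}/(8n^2)$. Moreover, the squared Frobenius norm of $\Gamma$ exceeds $8n^3$ with probability at most $1/(8n)$. If none of these events occurs, then $\|\Gamma_Jw\|\ge t\|w\|/\sqrt n$ and $\|\Gamma w\|^2\le8n^3\|w\|^2$ for all $w$ and $J$. Consequently
$$\|u_J\|^2\ge\gamma\|u\|^2\quad\text{for all }u\in E\text{ and }|J|\ge\dim E+m/2. \tag{4.4}$$
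By a union bound over subspaces, row sets and columns, (4.4) holds for all the subspaces with probability at least $1/2$. Fix such a $U$.

For unit vectors $u,v$ as in the statement, let $J=\{i\mid|u_i|\le|v_i|\}$. Then $\sum_i|u_iv_i|\ge\|u_J\|^2+\|v_{J^c}\|^2$. The dimensions of the two subspaces add up to $n-m$. Hence (4.4) applies to $u$ and $J$, or to $v$ and $J^c$. □

For $0<\tau\le1/2$, define
$$B:=2000\,d^3K^6/\gamma^2,\qquad\omega:=B/\sqrt\tau,$$
$$\Phi(x):=\sum_{j=1}^d\omega^{-j}U_j\hat y_j,\quad\text{where }\hat y=\hat G(\hat s),\quad\hat s_j=\omega^{-j}U_j^Tx. \tag{4.5}$$
The idea is as follows. If $\langle\Delta x,\Delta\Phi\rangle<0$, then $\Delta x$ and $\Delta\Phi$ lie close to two subspaces from Lemma 4.1. The products $\Delta x_i\Delta\Phi_i$ are then large but nearly cancel, which is what (2.2) requires.

**Theorem 4.1** *If $G$ is $K$-nested, then $\Phi$ is a $P_*(\tau)$-function with Lipschitz constant $4K\sqrt d\,\omega^{-2}$.*

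**Proof.** Take two distinct points and put
$$X=\max_j\omega^ja_j,\qquad Y=\max_j\omega^{-j}b_j,\qquad\bar a_j=X\omega^{-j},\qquad\bar b_j=Y\omega^j.$$
Then $X\le\|\Delta x\|\le\sqrt d\,X$, $Y\le\|\Delta\Phi\|\le\sqrt d\,Y$, $a_j\le\bar a_j$ and $b_j\le\bar b_j$. From (4.3) and (4.1) we get
$$e_j\le2\omega^{-2}(\bar a_j+\bar b_j)\le4\omega^{-2}\max\{\bar a_j,\bar b_j\},\qquad a_j\le Kb_j+K^2e_j. \tag{4.6}$$

The bound on $b_j$ in (4.1) now gives $Y\le2K\omega^{-2}X+Y/2$, which proves the Lipschitz estimate. Also $Y>0$, since otherwise (4.6) would give $X\le2K^2\omega^{-2}X$. Let $Z=\sqrt{XY}$ and choose $t\in\mathbb R$ such that $\bar a_j=Z\omega^{t-j}$ and $\bar b_j=Z\omega^{j-t}$.

*Step 1.* Suppose that $\langle\Delta\hat s_j,\Delta\hat y_j\rangle<0$. Then $a_j\le K^2e_j$ and $b_j\le2K^3e_j$ by (4.1). So both numbers are at most $8K^3\omega^{-2}\max\{\bar a_j,\bar b_j\}$, and one of them is at most $\min\{\bar a_j,\bar b_j\}$. It follows that, for every $j$,
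$$\langle\Delta\hat s_j,\Delta\hat y_j\rangle\ge-8K^3\omega^{-2}Z^2. \tag{4.7}$$
The left-hand sides sum to $\langle\Delta x,\Delta\Phi\rangle$. If this sum is nonnegative, then (2.2) holds. So assume that it is negative.

*Step 2.* Let $k$ be an integer with $|k-t|\le1/2$, and let $\eta=11\sqrt d\,K^3\omega^{-1/2}$. The choice of $B$ ensures $\eta\le\gamma/(4d)$. We claim that
$$a_j\le\eta\bar a_j\quad(j\le k),\qquad b_j\le\eta\bar b_j\quad(j\ge k). \tag{4.8}$$

For $j<k$ we have $\bar b_j\le\bar a_j/\omega$, so (4.6) gives $a_j\le5K^2\bar a_j/\omega$. For $j>k$ we have $\bar a_j\le\bar b_j/\omega$, so (4.1) and (4.6) give $b_j\le5K\bar b_j/\omega$.

It remains to treat $j=k$ when $1\le k\le d$. Here $\bar a_k$ and $\bar b_k$ lie between $Z\omega^{-1/2}$ and $Z\omega^{1/2}$, and so $e_k\le4Z/\omega$. Since the sum is negative, (4.7) implies
$$a_k^2/K-Ka_ke_k\le\langle\Delta\hat s_k,\Delta\hat y_k\rangle\le8dK^3\omega^{-2}Z^2.$$
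Therefore $a_k\le7\sqrt d\,K^2Z/\omega$ and $b_k\le11\sqrt d\,K^3Z/\omega$. This proves (4.8).

*Step 3.* By (4.8), the maximum defining $X$ is attained at some $j>k$, and that defining $Y$ at some $j<k$. In particular, $1<k<d$. Let $u$ be the projection of $\Delta x$ onto the range of $[U_{k+1}\cdots U_d]$, and let $v$ be the projection of $\Delta\Phi$ onto the range of $[U_1\cdots U_{k-1}]$. Then
$$\|u\|\ge X,\quad\|v\|\ge Y,\quad\|\Delta x-u\|\le\sqrt d\,\eta X,\quad\|\Delta\Phi-v\|\le\sqrt d\,\eta Y.$$
Lemma 4.1 and the Cauchy–Schwarz inequality yield
$$\sum_i|\Delta x_i\Delta\Phi_i|\ge(\gamma-2d\eta)XY\ge\gamma Z^2/2.$$
Together with (4.7), this shows that
$$-\langle\Delta x,\Delta\Phi\rangle\le\frac{16dK^3}{\gamma\omega^2}\sum_i|\Delta x_i\Delta\Phi_i|\le\tau\sum_i|\Delta x_i\Delta\Phi_i|.$$
Since $\tau\le\sigma$ for $\tau\le1/2$, inequality (2.2) follows. □

## 5. A Resisting Oracle

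We now construct nested mappings for which the costs of the $r$ levels multiply. Fix positive integers $r,m,k$ and set
$$T=(mk)^r,\quad\zeta=16^{-k},\quad\delta=\frac\zeta{4m},\quad\eta=\frac\zeta{8T},\quad h_j=\Big(\frac\eta{8T}\Big)^{r-j},\quad K=4m\,(64\cdot16^kT^2)^r.$$

We first describe one level $j$. We write $w\in\mathbb R^m$ for its variable $s_j$, and $h$ for $h_j$. The *context* of the level is $c=(s_{j+1},\dots,s_r)$. For $j=r$ there is only one context.

The level has $mk$ *keys* $(l,i)$, where $1\le l\le m$ and $1\le i\le k$. Each key carries a $(2/h)$-Lipschitz function $\xi_{li}(c)\in[-1,1]$ and a $(T/h)$-Lipschitz function $o_{li}(c)\in[0,T]$, to be chosen later. Define
$$z_{li}=\sum_{i'=1}^i4^{-i'}\xi_{li'},\qquad\psi_{li}(w,c)=4^{-i}\Big(|w_l-z_{li}(c)|-\frac{4^{-i}}2\Big)-\eta\,o_{li}(c),\qquad f=\max_{l,i}\psi_{li},$$
with $z_{l0}=0$. These functions $\psi_{li}$ and $f$ are convex and $\frac14$-Lipschitz in $w$, and $(1/h)$-Lipschitz in $c$.

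To smooth $f$, let a finite set of contexts be given. Later these will be the contexts occurring in the queries. Choose $\rho>0$ so that the balls of radius $2\rho$ about them are disjoint. On the ball about $\bar c$, put
$$P(c)=\bar c+\max\{0,\,2-2\rho/\|c-\bar c\|\}\,(c-\bar c),\qquad P(\bar c)=\bar c,$$
and put $P(c)=c$ elsewhere. Then $P$ is 2-Lipschitz, and it is constant within distance $\rho$ of each $\bar c$.

Let $\tilde f$ be obtained from $f(w,P(c))$ by two convolutions. In $c$ we use a smooth probability density supported in the ball of radius $\rho/2$. In each coordinate of $w$ we use a fixed smooth unimodal density supported in $[-\eta,\eta]$ and bounded by $1/\eta$. The gradient of the resulting kernel in $w$ has $L^1$-norm at most $2m/\eta$. Hence $H_j:=\nabla_w\tilde f$ is $C^\infty$, bounded by 1, monotone and $(m/\eta)$-Lipschitz in $w$, and $4m/(\eta h)$-Lipschitz in $c$.

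To connect the levels, let $\theta_j=\delta(r+1-j)/(r+1)$ and $y_{<j}=(y_1,\dots,y_{j-1})$. Put $\chi_1\equiv1$. For $j\ge2$, let $\chi_j(y_{<j})\in[0,1]$ be smooth and $2(r+1)/\delta$-Lipschitz, equal to 1 for $\|y_{<j}\|\le\theta_j$ and to 0 for $\|y_{<j}\|\ge\theta_{j-1}$. Define $y=G(s)$ recursively by
$$y_j=\delta s_j+\chi_j(y_{<j})\,H_j(s_j,\dots,s_r),\qquad j=1,\dots,r. \tag{5.1}$$

**Lemma 5.1** *The mapping $G$ is $C^\infty$ and $K$-nested.*

**Proof.** In (5.1), change first $s_j$, then the context, and then $y_{<j}$. The first change contributes at least $\delta a_j^2$ to $\langle\Delta s_j,\Delta y_j\rangle$ and has norm at most $(1+m/\eta)a_j$. The other two together have norm at most $Ke_j$, because $K\ge4m/(\eta h_1)$ and $K\ge2(r+1)/\delta$. This gives (4.1). Finally, $\|G(s)-\delta s\|\le\sqrt r$ gives (4.2). □

Call level $j\in\{1,\dots,r+1\}$ *open* at $s$ if $\|y_{<j}\|\le\theta_{j-1}$. Level 1 is always open, and level $r+1$ serves only to express that $G(s)$ is small. If level $j\le r$ is not open, then $y_j=\delta s_j$ near $s$.

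The oracle keeps a list of *records* $(c',\xi',o')$ for each key. Consider the query with number $t\in\{1,\dots,T-1\}$. The levels are treated in increasing order. At an open level $j\le r$ with arguments $(w,c)$, a key is *near* if it has a record with $\|c'-c\|<h$, and *far* otherwise. The oracle then takes two steps.

(R.1) Each near key receives a record at $c$. Its value $\xi\in[-1,1]$ is any value that keeps the recorded values $(2/h)$-Lipschitz. Its value $o$ is
$$o=\min\Big\{t,\ \min_{\text{records}}\big(o'+(T/h)\|c-c'\|\big)\Big\}. \tag{5.3}$$
If all keys are near, the query is *complete* at this level, and (R.2) is skipped.

(R.2) For each $l$ that has a far key, let $i(l)$ be the least $i$ for which $(l,i)$ is far, and put
$$W_l=4^{-i(l)}\big(|w_l-z_{l,i(l)-1}(c)|+4^{-i(l)}/2\big).$$
Choose $l$ with the largest value $W=W_l$. If $W-\eta t$ exceeds $\psi_{l'i'}(w,c)$ for all near keys $(l',i')$, then $(l,i(l))$ is *revealed*. It receives a record at $c$ with $o=t$, and with $\xi=\pm1$ chosen so that $\psi_{l,i(l)}(w,c)=W-\eta t$.

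By induction, $(l,i)$ has records only at contexts where $(l,i-1)$ has one. Thus the keys $(l,i)$ with $i\ge i(l)$ are all far, and every quantity above is determined by the records.

The Lipschitz conditions are maintained. In (R.1), a value $\xi$ exists by the extension theorem for real Lipschitz functions, and (5.3) is such an extension. In (R.2), the new record has distance at least $h$ from all earlier records of its key. Note that this record also satisfies (5.3).

After the last query, extend each $\xi_{li}$ to a $(2/h)$-Lipschitz function with values in $[-1,1]$. Define $o_{li}$ by (5.3) with $t=T$, and smooth at the contexts of the queries. This fixes $G$.

**Lemma 5.2** *Let level $j\le r$ be open at query $t$, with arguments $(w,c)$.*

*(a) A key that has no record at $c$ after this query satisfies $\psi_{li}(w,c)\le f(w,c)-\eta$. A key revealed at this query satisfies $\psi_{li}(w,c)=f(w,c)$.*

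*(b) The germ of $H_j$ at $(w,c)$ is determined by the records made up to this query.*

*(c) If level $j+1$ is also open, then the query is complete at level $j$.*

**Proof.** (a) Consider a key without a record at $c$. Let $\underline o$ be the function of the context given by (5.3), with $t+1$ in place of $t$ and with the records made up to query $t$. It is $(T/h)$-Lipschitz, and $\underline o(c)=t+1$ because the key is far. By induction, (5.3) shows that every record of the key has $o'\ge\underline o(c')$. Hence $o_{li}(c)\ge t+1$.

For $i\ge i(l)$ and any values of the $\xi$'s, we have
$$4^{-i}\big(|w_l-z_{li}(c)|-4^{-i}/2\big)\le W_l.$$
For $i=i(l)$ this is the triangle inequality. For $i>i(l)$ it follows from $|z_{li}-z_{l,i(l)-1}|\le\frac43\cdot4^{-i(l)}$. So the key has $\psi_{li}(w,c)\le W-\eta(t+1)$.

By (R.2), the maximum of $\psi_{li}(w,c)$ over the recorded keys is at least $W-\eta t$, and a revealed key attains it. This proves (a).

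(b) Near $c$, the function $\tilde f$ is the convolution of $f(\cdot,c)$ in the first variable. Each $\psi_{li}(\cdot,c)$ changes by at most $\eta/2$ on the cube of radius $2\eta$ about $w$. By (a), $f(\cdot,c)$ coincides on this cube with the maximum over the recorded keys.

(c) If level $j+1$ is open, then $\chi_j=1$ and $\|y_j\|\le\theta_j<\delta$. Suppose that the query is not complete. Then $f(w,c)\ge W-\eta t\ge3\zeta/8$. The point $z=(z_{1k}(c),\dots,z_{mk}(c))$ satisfies $f(z,c)\le0$ and $\|z\|^2\le m/9$. Since $|\tilde f(\cdot,c)-f(\cdot,c)|\le\eta/4$, convexity gives $\langle H_j(w,c),w-z\rangle\ge\zeta/4$. Consequently $w\ne z$, and
$$\langle y_j,w-z\rangle\ge\frac\zeta4+\frac\delta2\big(\|w-z\|^2-\|z\|^2\big)\ge\frac\delta2+\frac\delta2\|w-z\|^2\ge\delta\|w-z\|.$$
Hence $\|y_j\|\ge\delta$, a contradiction. □

By part (b), the oracle can compute $y_j$, decide whether the next level is open, and return the germ of the final mapping $G$, all at the time of the query.

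**Theorem 5.1** *For every deterministic algorithm that makes fewer than $T=(mk)^r$ queries, there is a $K$-nested $C^\infty$ mapping $G$ such that $\|G(s)\|>1/K$ at every queried point $s$.*

**Proof.** Run the algorithm against the oracle above. Let $M_j$ be the number of queries that reveal a key at level $j$. We show that $M_{j-1}\ge mk\,M_j$ for $2\le j\le r$.

Consider two queries that reveal keys at level $j$, with arguments $(w,c)$ and, later, $(w',c')$. We claim that
$$\|(w,c)-(w',c')\|\ge\eta h_j/4. \tag{5.4}$$
We may assume that $\|c-c'\|<h_j$. The key revealed by the later query was far, so it had no record at $c$. By Lemma 5.2(a), its function $\psi$ satisfies $\psi-f\le-\eta$ at $(w,c)$ and $\psi-f=0$ at $(w',c')$. Since $\psi-f$ is $(4/h_j)$-Lipschitz, (5.4) follows.

The arguments $(w,c)$ of level $j$ form the context of level $j-1$. By Lemma 5.2(c), a query that reveals a key at level $j$ is complete at level $j-1$. So each of the $mk$ keys of level $j-1$ has a record at that context.

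A record made in (R.1) lies within distance $h_{j-1}$ of an earlier record of the same key. Tracing back, we find for each key a query that revealed it at a context at distance less than $Th_{j-1}=\eta h_j/8$. A query reveals at most one key per level. Together with (5.4), this shows that the $mk\,M_j$ queries found in this way are distinct.

Now suppose that some query has $\|G(s)\|\le1/K$. Since $1/K\le\theta_r$, level $r+1$ is open, and the query is complete at level $r$. Then $M_r\ge mk$, and hence $M_1\ge(mk)^r=T$. This is impossible with fewer than $T$ queries. □

## 6. Complexity Bounds

Combining the last two sections gives a lower bound that is valid for all values of the parameters.

**Theorem 6.1** *There is an absolute constant $C_0\ge1$ with the following property. Let $0<\tau\le1/2$, let $r,m,k$ be positive integers, let $n\ge(2r-1)m$, and let*
$$0<\varepsilon\le\tau^{2r-2}\,(2^km)^{-C_0r^3}.$$
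*Then $Q(n,\tau,\varepsilon)\ge(mk)^r-2$. This remains true if $F$ is required to be a $C^\infty$ uniform P-function with modulus $\varepsilon/(6n^{3/2})$.*

**Proof.** Take $K$ from Section 5, and take $d$, $B$ and $\omega$ from Section 4, applied in dimension $dm$. Both $\log K$ and $\log B$ are $O(r^2(k+\log m))$. For a suitable $C_0$ we thus have $\varepsilon\le\tau^{2r-2}B^{-4r}$. Hence
$$11\varepsilon\le\kappa/K,\qquad\text{where }\kappa:=\frac{\omega^{2-2d}}{8K^3\sqrt d}. \tag{6.1}$$

Given a $K$-nested $G$, define on $\mathbb R^{dm}$
$$F_0(x):=\kappa\,\omega^d\,\Phi(2K^2\omega^dx).$$
By Theorem 4.1, this is a 1-Lipschitz $P_*(\tau)$-function. Let $\hat s$ and $\hat y$ be the vectors in (4.5) that belong to the argument $2K^2\omega^dx$. Then
$$\|\hat s\|\ge2K^2\|x\|,\qquad\|F_0(x)\|\ge\kappa\|\hat y\|,\qquad\langle x,F_0(x)\rangle=\frac\kappa{2K^2}\langle\hat s,\hat y\rangle.$$
In view of (4.2), it follows that
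$$\langle x,F_0(x)\rangle\ge\kappa K\|x\|\quad\text{whenever }\|x\|\ge1. \tag{6.2}$$

Write $x=(x',x'')\in\mathbb R^n$ with $x'\in\mathbb R^{dm}$, and put
$$F(x):=\frac12\Big((F_0(x'),0)+\frac\varepsilon{\sqrt n}\,x\Big).$$
By Lemma 2.2, $F$ is a 1-Lipschitz $P_*(\tau)$-function and a uniform P-function with the stated modulus. It is $C^\infty$ if $G$ is. A query to $F$ can be answered with one query to $G$.

Suppose that an algorithm always finds an $\varepsilon$-solution $x$ with fewer than $(mk)^r-2$ queries. We append queries at $x$ and at $p=y_2(x)$, and choose $G$ according to Theorem 5.1.

By Lemma 2.1(b), there is a pair $(p,u)$ for $F$ with $\|u\|\le5\varepsilon$. The first $dm$ components of $2u-\varepsilon p/\sqrt n$ form a vector
$$u_0\in F_0(p')+N_{[-1,1]^{dm}}(p'),\qquad\|u_0\|\le11\varepsilon\le\kappa/K,$$
where we used (6.1). Since $\langle p',u_0\rangle\ge\langle p',F_0(p')\rangle$, inequality (6.2) shows that $\|p'\|<1$. Thus $p'$ is an interior point of the cube, and $u_0=F_0(p')$. We conclude that $\|\hat y\|\le1/K$ at the last query, which contradicts Theorem 5.1. □

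We can now prove the main result of the paper.

**Theorem 6.2** *For every integer $r\ge1$ and every $\vartheta\in(0,1)$ there are positive constants $c,c_1,c_2,\tau_0$ such that*
$$c_1\Big(n\log\frac1\varepsilon\Big)^r\le Q(n,\tau,\varepsilon)\le c_2\Big(n\log\frac1\varepsilon\Big)^r$$
*whenever $0<\tau\le\tau_0$, $\ \tau^{2r-\vartheta}\le\varepsilon\le\tau^{2r-2+\vartheta}$ and $2r-1\le n\le\tau^{-c}$. The upper bound uses only values of $F$ on $S$. The lower bound holds already for $C^\infty$ uniform P-functions in the class.*

**Proof.** Let $c=\vartheta/(2C_0r^3)$. Note that $\vartheta\log(1/\tau)\le\log(1/\varepsilon)\le2r\log(1/\tau)$.

For small $\tau$ we have $6\sqrt n\,(2\tau)^{2r}\le\tau^{2r-\vartheta}\le\varepsilon$, and $n\le1/\varepsilon$. So Theorem 3.1 gives the upper bound.

For the lower bound, take $m=\lfloor n/(2r-1)\rfloor\ge n/(4r)$ and $k=\lfloor c\log_2(1/\tau)\rfloor$. Then $2^km\le\tau^{-2c}$, and hence $(2^km)^{-C_0r^3}\ge\tau^\vartheta$. Theorem 6.1 applies and yields $Q(n,\tau,\varepsilon)\ge(mk)^r-2$. For small $\tau$, this is at least $c_1(n\log(1/\varepsilon))^r$. □

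Letting the number of levels grow with the dimension gives an exponential bound.

**Corollary 6.1** *There is an absolute constant $C$ such that, for all $n\ge 1$ and $0<\tau\le1/2$,*
$$Q(n,\tau,\varepsilon)\ge2^{n/2}-2\qquad\text{whenever}\qquad\log_2\frac1\varepsilon\ge n\log_2\frac1\tau+Cn^3.$$

**Proof.** Apply Theorem 6.1 with $r=\lceil n/2\rceil$, $m=1$ and $k=2$. □

Since the classes grow with $\tau$, no deterministic algorithm has a query bound polynomial in $n$ and $\log(1/\varepsilon)$ for any fixed $\tau>0$.

## 7. Final Remarks

For the instances of Section 6, the D-gap function has no spurious stationary points, has bounded level sets and provides a global error bound, by [12]. Their handicap is as small as we please. Our results show that these properties together do not give a deterministic method whose cost is polynomial in $n$ and $\log(1/\varepsilon)$. They also show that the polynomial bounds for linear $P_*(\tau)$ problems cannot be carried over to nonlinear ones without further assumptions.

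Several questions are not settled here.

- The lower bounds concern deterministic algorithms only. We have not proved them for randomized algorithms.
- Theorem 6.2 does not describe the transitions near $\varepsilon=\tau^{2r}$.
- For fixed $\tau$ and $\varepsilon\to0$, with $n$ allowed to grow, a gap remains between Theorem 6.1 and the upper bounds of Section 3.
- The exponent in Theorem 3.2(b) grows like $\sqrt{L/\mu}$, while the instances behind Corollary 6.1 have an exponentially large ratio $L/\mu$. We do not know whether every Lipschitz continuous uniform P-function problem can be solved with a number of evaluations polynomial in $n$, $L/\mu$ and $\log(1/\varepsilon)$.
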